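# Semidefinite covering with an upper bound on the variable: The price of strict feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether covering with upper bounds remains easy when the variable is an $m\times m$ matrix. The problem is $\min\{W\bullet X \mid A_j\bullet X\ge b_j,\ 0\preceq X\preceq U\}$, where $W,U\succ0$, $A_j\succeq 0$, and an oracle finds the *most-violated constraint*. Let $C$ be the condition number of $U^{1/2}WU^{1/2}$, and suppose that $U$ satisfies every covering constraint with relative slack at least $1/\Lambda$. Put $F=\min\{m\omega^{-2}+mC\omega^{-1},\,m^2\}$. We compute an $\exp(\omega)$-approximate solution that violates no constraint, using $O(F\log(mC/\omega)+m\log\log\Lambda)$ oracle calls. For $m\ge3$ and $\omega\le10^{-4}$, we prove that every algorithm, even a randomized one, needs $\Omega(F+m\log\log\Lambda/\log m)$ calls. For vectors, Garg and Khandekar showed that $O(m\omega^{-2}\log m+\log\log C)$ calls suffice. Thus for matrices the dependence on $C$ becomes linear until the count reaches $m^2$, and a dependence on the slack is unavoidable even when $m=3$ and $C=1$.

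## 1 Introduction

Lagrangian relaxation gives fast approximation schemes for packing and covering linear programs (LPs) whose constraints are accessed through an oracle; see Plotkin et al. [1] and Garg & Könemann [2]. Such schemes usually finish by scaling a nearly feasible vector until it is feasible. Upper bounds $x\le u$ forbid this scaling. Fleischer [3] and Garg & Khandekar [4] showed that one can nevertheless satisfy every constraint exactly, at almost no extra cost. Their tool is truncation: $\min\{x,u\}$ is the greatest vector below both $x$ and $u$.

Without upper bounds, these schemes extend to semidefinite programs (SDPs) with essentially the same number of oracle calls [5]. In this paper we ask whether they also extend in the presence of an upper bound. Truncation has no exact analogue, since two symmetric matrices have a greatest lower bound only if they are comparable (Kadison [6]).

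The difficulty is visible in dimension two. In the covering constraints $X_{11}+X_{22}\pm2X_{12}\ge b$, the entry $X_{12}$ occurs with either sign. If $X_{11}=1-\beta$ and $X_{22}=\beta$ for a small $\beta$, then $0\preceq X\preceq I$ lets $X_{12}$ range over an interval of length about $2\sqrt\beta$. But $X_{11}$ can be raised by only $\beta$. If $X_{22}$ is expensive, an error in $X_{12}$ cannot be repaired cheaply, so this entry must be found to an accuracy much finer than its range. We determine, up to a logarithmic factor, what such effects cost.

### 1.1 Our contribution and previous work

We write $A\bullet X=\operatorname{tr}(AX)$ and $[k]=\{1,\dots,k\}$. The problem is

$$\begin{aligned}\min\ & W\bullet X\\ \text{s.t. }\ & A_j\bullet X\ge b_j\qquad (j\in[n])\\ &0\preceq X\preceq U\end{aligned}\tag{1}$$

where all matrices are real symmetric of order $m\ge2$, with $W,U\succ0$, $A_j\succeq0$ and $b_j>0$. For diagonal matrices this is the LP of [3, 4]. For $W=U=I$, it is the natural relaxation of finding the smallest subspace that captures variance $b_j$ from the $j$th of $n$ data sets. It then has the same constraints as the relaxation of fair principal component analysis in [7].

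The matrices $W$ and $U$ are given explicitly. The constraints are available only as follows:

$$\text{given } X\succeq0,\text{ the oracle returns a pair }(A_j,b_j)\text{ that minimizes } A_j\bullet X/b_j.\tag{2}$$

Ties may be broken arbitrarily. As in [4], a solution is *strictly feasible* if it violates no constraint at all. Let $C$ be the condition number of $U^{1/2}WU^{1/2}$, which in the diagonal case is the parameter $C$ of [4].

One oracle call gives $r=\min_j A_j\bullet U/b_j$, and (1) is feasible if and only if $r\ge1$. For $\Lambda\ge4$, we say that the instance has *margin* $1/\Lambda$ if $r\ge1+1/\Lambda$. We use exact real arithmetic. A *matrix operation* is a sum, product, inversion or eigendecomposition of $m\times m$ matrices.

**Theorem 1.** *There is a deterministic algorithm that, given $\omega\in(0,1)$ and an instance of (1) with margin $1/\Lambda$, computes a strictly feasible $\exp(\omega)$-approximation with*

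$$O\big((m\omega^{-2}+mC\omega^{-1})\log(mC/\omega)+m\log\log\Lambda\big)$$

*oracle calls and matrix operations. A second deterministic algorithm does so with $O(m^2\log(mC/\omega)+m\log\log\Lambda)$ oracle calls.*

**Theorem 2.** *Let $m\ge3$, $C\ge1$, $\Lambda\ge4$ and $0<\omega\le10^{-4}$. Suppose that a randomized algorithm finds a strictly feasible $\exp(\omega)$-approximation, with probability at least $3/4$, on every instance of order $m$ with condition number at most $C$ and margin $1/\Lambda$. Then in the worst case it makes*

$$\Omega\Big(\min\{m\omega^{-2}+mC\omega^{-1},\ m^2\}+\frac{m\log\log\Lambda}{\log m}\Big)$$

*oracle calls.*

In this range of parameters the two theorems agree within a factor $O(\log(mC/\omega))$.

For LPs, Garg & Khandekar [4] make $O(m\omega^{-2}\log m+\min\{n,\log\log C\})$ calls and need no margin. For covering SDPs without an upper bound, Elbassioni & Makino [5] make $O(m\log(m/\omega)+m\omega^{-2})$ calls. Theorem 2 shows that neither bound extends to (1). Matrix multiplicative weights [8, 9] can handle the domain $0\preceq X\preceq I$, but leave an additive error in the covering constraints. The recent nearly tight bounds of Diakonikolas & Kornowski [10] concern LPs accessed by matrix-vector products, which is a different model.

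We know of no earlier study of strictly feasible solutions to (1) in the model (2). The best bound we can derive from known results is $O(m^2\log(mC\Lambda/\omega))$ calls, by a cutting-plane method. Theorem 1 reduces the dependence on $\Lambda$ exponentially. For fixed $C$ and $\omega$, it also reduces the dependence on $m$ from quadratic to nearly linear.

Several of our tools are standard. A log-determinant potential is used in [5], a pair of spectral barriers in Batson et al. [11], and regularization by a self-concordant barrier in Abernethy et al. [12]. Section 2.1 adapts the rounding procedures of Khachiyan [13] and Kumar & Yıldırım [14]. The lower bounds limit the information in each oracle answer, as in Braun et al. [15]. The new ingredients are a truncation matched to a weighted barrier (Lemmas 2 and 3) and the two families of hard instances.

## 2 The covering SDP with an upper bound on the variable

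We first normalize the instance. The substitution $X=U^{1/2}X'U^{1/2}$ makes $U=I$. We then scale $W$ so that its least eigenvalue is $1$, and put $\kappa=\operatorname{tr}W\in[m,mC]$. One call to the original oracle answers a call for the new instance.

Let $X^*$ be an optimum solution and $\mathrm{OPT}$ its cost. Since $I/r$ is feasible, $\mathrm{OPT}\le\kappa/r$. If $j$ attains the minimum defining $r$, every feasible $X$ satisfies $b_j\le\|X\|\operatorname{tr}A_j=\|X\|rb_j$, where $\|\cdot\|$ is the spectral norm. Hence

$$1/r\le\|X\|\le\operatorname{tr}X\le W\bullet X.$$

In particular $X^*\preceq(\kappa/r)I$. If $r>\kappa$, we tighten the upper bound to $(\kappa/r)I$ and normalize again. This keeps $X^*$ feasible, leaves $\kappa$ unchanged, and makes $r=\kappa\ge2$, so the margin is preserved. We may therefore assume that $r\le\kappa$, and so

$$1/\kappa\le\operatorname{tr}X\le W\bullet X\le\kappa\qquad\text{for every feasible }X.\tag{3}$$

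### 2.1 Rounding the complementary packing problem

Put $B_j=A_j/(\operatorname{tr}A_j-b_j)$. The margin gives $\operatorname{tr}B_j\le1+\Lambda$. A matrix $X$ is feasible if and only if $I-X$ belongs to

$$P=\{Y\mid 0\preceq Y\preceq I,\ B_j\bullet Y\le1\text{ for all }j\}.$$

Given $0\preceq Y\preceq I$, a call at $I-Y$ either confirms that $Y\in P$ or yields a $B_j$ with $B_j\bullet Y>1$. The set $P$ may be extremely thin in some directions. The next lemma finds these directions, and it is the only step whose cost depends on $\Lambda$.

**Lemma 1.** *With $O(m\log\log\Lambda+m\log m)$ oracle calls and matrix operations, we can compute a matrix $N\succeq I$ and a number $\mu$, with $1\le\mu=O(m\log m)$, such that $N^{-1}\in P$ and $N\bullet Y\le\mu$ for all $Y\in P$.*

*Proof.* Let $w$ be a unit vector. We have $2^{-k}ww^\top\in P$ whenever $2^k\ge1+\Lambda$. Binary search finds the least integer $k\ge0$ with $2^{-k}ww^\top\in P$ in $O(\log\log\Lambda)$ calls. Put $v=2^{-k/2}w$. If $k\ge1$, let $B$ be a constraint violated by $2vv^\top$. If $k=0$, let $B=ww^\top$. In both cases $v^\top Bv\ge1/2$, and $B\bullet Y\le1$ on $P$. The vector $p=Bw/\sqrt{w^\top Bw}$ satisfies $pp^\top\preceq B$ by Cauchy–Schwarz. Thus

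$$vv^\top\in P,\qquad (p^\top v)^2\ge1/2,\qquad p^\top Yp\le1\ \text{ for all }Y\in P.$$

Do this $m$ times, choosing $w_i$ orthogonal to $p_1,\dots,p_{i-1}$. Put $\bar Y=\frac1m\sum_i v_iv_i^\top\in P$ and $N=I+\sum_i p_ip_i^\top$. Then $N\bullet Y\le2m$ on $P$. The matrix with entries $p_i^\top v_l$ is triangular, so

$$\det N\cdot\det\bar Y\ge m^{-m}\prod_i(p_i^\top v_i)^2\ge(2m)^{-m}.$$

Now, as long as $N^{-1}\notin P$, find a $B_j$ with $B_j\bullet N^{-1}>1$ and add it to $N$. This multiplies $\det N$ by at least $1+B_j\bullet N^{-1}>2$. After $s$ additions, $N\bullet Y\le2m+s$ on $P$. The inequality of arithmetic and geometric means then gives

$$2^s(2m)^{-m}\le\det(N\bar Y)\le\big((2m+s)/m\big)^m.$$

Hence $2^s\le(4m+2s)^m$, and the process stops with $s=O(m\log m)$. Take $\mu=2m+s$. ∎

## 3 The barrier algorithm

Fix $N$ and $\mu$ as in Lemma 1, and set

$$\epsilon=\frac{\omega}{10},\qquad \xi=\frac{\epsilon}{\mu\kappa^2},\qquad L=\ln\frac2{\xi^2},\qquad M=I+\xi N.$$

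Note that $L=O(\log(mC/\omega))$. For $0\prec X\prec I$ and $\lambda\ge1$, define

$$\Psi(X)=M\bullet(I-X)-\ln\det\big(M(I-X)\big)-m,\qquad R_\lambda(X)=-\ln\det X+\lambda\Psi(X).$$

Since $t-\ln t-1\ge0$ for $t>0$, we have $\Psi\ge0$. So $R_\lambda$ is non-negative and non-decreasing in $\lambda$.

The algorithm is given in Figure 1. It keeps the best feasible solution $\bar X$ found so far, its cost $T$, and a signed combination $G$ of the objective and the violated constraints. The weight $\lambda$ of the upper barrier grows as $T$ falls.

| Step | Instruction | Comment |
|---|---|---|
| 1 | $\bar X:=I,\ \ T:=\kappa,\ \ G:=0$ | |
| 2 | Repeat steps 3–9 for $\lceil L(17m+24\epsilon\kappa)/\epsilon^2\rceil$ rounds | |
| 3 | $\quad\tau:=T/\kappa,\ \ \lambda:=1+\epsilon/\tau$ | {barrier weight} |
| 4 | $\quad Z:=\arg\max\{G\bullet X-R_\lambda(X) : 0\prec X\prec I\}$ | |
| 5 | $\quad\hat Z:=\min\{I,\ (1+\epsilon)Z+\epsilon\tau I\},\ \ S:=\hat Z-Z$ | {cap each eigenvalue at 1} |
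| 6 | $\quad$If $W\bullet\hat Z>(1-\epsilon)T$ then $G:=G-\epsilon^2W/(2\,W\bullet S)$ | {too costly} |
| 7 | $\quad$Else obtain $(A_j,b_j)$ from the oracle at $\hat Z$ | {oracle call} |
| 8 | $\qquad$If $A_j\bullet\hat Z<b_j$ then $G:=G+\epsilon^2A_j/(2\,A_j\bullet S)$ | {infeasible} |
| 9 | $\qquad$Else $\bar X:=\hat Z,\ \ T:=W\bullet\hat Z$ | {better solution} |
| 10 | Output $\bar X$ | |

**Fig. 1.** The barrier algorithm with eigenvalue truncation

The maximizer in step 4 is determined by $\nabla R_\lambda(Z)=G$, that is, by

$$\lambda(I-Z)^{-1}-Z^{-1}=G+\lambda M.$$

To find it, diagonalize the right-hand side and replace each eigenvalue $\gamma$ by the unique $z\in(0,1)$ with $\lambda/(1-z)-1/z=\gamma$. A round therefore takes $O(1)$ matrix operations. Also $S\succ0$, so the denominators in steps 6 and 8 are positive.

### 3.1 The effect of truncation

Work in an orthonormal basis in which $Z=\operatorname{diag}(z_1,\dots,z_m)$. Then $S$ is diagonal, with entries $s_i=\min\{1-z_i,\ \epsilon(z_i+\tau)\}$. The Hessian of $R_\lambda$ at $Z$ defines the norm

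$$\|\Delta\|_Z^2=\sum_{i,k}\Delta_{ik}^2\Big(\frac1{z_iz_k}+\frac{\lambda}{(1-z_i)(1-z_k)}\Big).$$

The function $R_\lambda$ is a sum of an affine function and two log-determinant barriers with weights at least $1$. It is therefore standard self-concordant, and for all $0\prec X\prec I$,

$$R_\lambda(X)\ge R_\lambda(Z)+\nabla R_\lambda(Z)\bullet(X-Z)+t-\ln(1+t),\qquad t=\|X-Z\|_Z.\tag{4}$$

See Nesterov [16], Theorems 4.1.1 and 4.1.7 and Section 4.3.3.

The following lemma takes the place of a greatest lower bound. It says that $\hat Z$, although it lies below $I$, lies above every matrix within distance $\epsilon$ of $Z$ in this norm.

**Lemma 2.** *For every symmetric $\Delta$, we have $\pm\epsilon\Delta\preceq\|\Delta\|_Z\,S$.*

*Proof.* We show that for all $i,k$,

$$\frac{\epsilon^2}{s_is_k}\le\frac1{z_iz_k}+\frac{\lambda}{(1-z_i)(1-z_k)}.$$

Call $i$ *capped* if $s_i=1-z_i$. If neither index is capped, then $s_is_k\ge\epsilon^2z_iz_k$ and the first term suffices. If both are capped, the second term suffices because $\lambda\ge1$. If only $k$ is capped, then $s_i\ge\epsilon\tau$, and the left side is at most $(\epsilon/\tau)/(1-z_k)\le\lambda/(1-z_k)$. The remaining case is symmetric.

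It follows that $\epsilon S^{-1/2}\Delta S^{-1/2}$ has Frobenius norm at most $\|\Delta\|_Z$. The same bound holds for its spectral norm, which proves the lemma. ∎

The case of one capped index is what forces $\lambda\ge\epsilon/\tau$. This weight is affordable because a cheap solution has few eigenvalues near $1$.

**Lemma 3.** *The matrix $X^\circ=(1-\xi)X^*+\xi(I-N^{-1}/2)$ is feasible, satisfies $0\prec X^\circ\prec I$, and costs at most $(1+\epsilon)\mathrm{OPT}$. If $\lambda=1+\epsilon\kappa/T$ with $T\ge\mathrm{OPT}$, then*

$$R_\lambda(X^\circ)\le L(4m+6\epsilon\kappa).$$

*Proof.* Since $N^{-1}/2\in P$, the matrix $X^\circ$ is a convex combination of feasible matrices. Its cost is at most $\mathrm{OPT}+\xi\kappa\le(1+\epsilon)\mathrm{OPT}$ by (3). We have $X^\circ\succeq\xi I/2$, so $-\ln\det X^\circ\le mL$.

Let $Y=I-X^\circ\in P$. Let $y_1\ge\dots\ge y_m$ be its eigenvalues, and let $\nu_1\le\dots\le\nu_m$ be those of $N$. From $Y\succeq\xi N^{-1}/2$ we get $y_i\ge\xi/(2\nu_i)>0$. Now

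$$-\ln\det(MY)=\sum_i-\ln\big((1+\xi\nu_i)y_i\big).$$

If $y_i\ge1/2$, the $i$th term is at most $-\ln y_i\le2(1-y_i)$. If $y_i<1/2$, it is at most $\ln(2/\xi^2)=L$. In both cases it is at most $2L(1-y_i)$, so the sum is at most $2L\operatorname{tr}X^\circ$. Moreover,

$$M\bullet Y-m\le\xi\mu\le1/\kappa\le\operatorname{tr}X^\circ.$$

Hence $\Psi(X^\circ)\le3L\operatorname{tr}X^\circ$. Finally, $\operatorname{tr}X^\circ\le\min\{m,\,2\,\mathrm{OPT}\}$ gives $\lambda\operatorname{tr}X^\circ\le m+2\epsilon\kappa$. Adding the two parts of $R_\lambda$ gives the bound. ∎

### 3.2 Bounding the cost of the output

With $\lambda=1+\epsilon\kappa/T$ for the current $T$, define the potential

$$\Phi=\max_{0\prec X\prec I}\ \big\{G\bullet(X-X^\circ)-R_\lambda(X)\big\}.$$

The maximum is attained at $Z$. Initially $\Phi\le0$. Taking $X=X^\circ$ and using Lemma 3 shows that $\Phi\ge-L(4m+6\epsilon\kappa)$ at all times.

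**Lemma 4.** *If $W\bullet X^\circ\le(1-5\epsilon)T$, then a round that changes $G$ decreases $\Phi$ by at least $\epsilon^2/4$.*

*Proof.* Let $E$ be the matrix added to $G$. We first show that

$$E\bullet(Z-X^\circ)\le-\epsilon^2/2.\tag{5}$$

In step 8 we have $A_j\bullet(Z+S)<b_j\le A_j\bullet X^\circ$, which gives (5). In step 6 we use $S\preceq\epsilon(\hat Z+\tau I)$, which implies $W\bullet S\le\epsilon(W\bullet\hat Z+T)$. Then

$$W\bullet(Z-S)=W\bullet\hat Z-2\,W\bullet S\ge(1-2\epsilon)(1-\epsilon)T-2\epsilon T\ge(1-5\epsilon)T\ge W\bullet X^\circ,$$

which again gives (5).

In both steps $E=\pm\epsilon^2H/(2\,H\bullet S)$ for some $H\succeq0$. Lemma 2 therefore yields $E\bullet\Delta\le(\epsilon/2)\|\Delta\|_Z$ for all symmetric $\Delta$. Combining this with (4) and $\nabla R_\lambda(Z)=G$, the new potential is at most

$$\Phi+E\bullet(Z-X^\circ)+\max_{t\ge0}\Big\{\frac{\epsilon t}2-t+\ln(1+t)\Big\}.$$

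The last term equals $-\epsilon/2-\ln(1-\epsilon/2)\le\epsilon^2/4$. Now (5) proves the lemma. ∎

The output is strictly feasible, since $\bar X$ is either $I$ or a matrix between $0$ and $I$ that the oracle has accepted. Suppose that $W\bullet X^\circ\le(1-5\epsilon)T$ at the end. As $T$ never increases, this held in every round.

Step 9 increases $\lambda$, and so does not increase $\Phi$. It multiplies $T$ by at most $1-\epsilon$, so by (3) it is executed at most $2\epsilon^{-1}\ln\kappa\le L/\epsilon$ times. By Lemma 4 there are at most $L(16m+24\epsilon\kappa)/\epsilon^2$ other rounds. The total is smaller than the number of rounds in step 2, a contradiction. Hence

$$W\bullet\bar X=T<\frac{1+\epsilon}{1-5\epsilon}\,\mathrm{OPT}\le\exp(\omega)\,\mathrm{OPT}.$$

Together with Lemma 1 and $\kappa\le mC$, this proves the first part of Theorem 1.

### 3.3 An alternative for large $C$ or small $\omega$

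Let $Q=\{Y\succeq0\mid N\bullet Y\le\mu\}$. A matrix $Y\succeq0$ with $N\bullet Y\le1$ satisfies $Y\preceq N^{-1}$. Lemma 1 therefore gives $Q/\mu\subseteq P\subseteq Q$. The set

$$Q'=(1-\xi)(I-X^*)+(\xi/\mu)Q$$

lies in $P$ and has $(\xi/\mu)^{m(m+1)/2}$ times the volume of $Q$. For $Y\in Q'$, the cost of $I-Y$ is at most $\mathrm{OPT}+\xi\kappa\le(1+\epsilon)\mathrm{OPT}$.

Run the center-of-gravity method starting from $Q$. If the current centroid $Y$ is not in $P$, cut with a violated inequality, obtained from an eigenvector if $Y\not\preceq I$ and from the oracle otherwise. If $Y\in P$, record $I-Y$ and keep only the points $Y'$ with $W\bullet Y'\ge W\bullet Y$.

By Grünbaum's theorem [17], each cut retains at most a fraction $1-1/e$ of the volume. After $O(m^2\log(\mu/\xi))$ cuts, some point of $Q'$ has been removed. Only a cut of the second kind can remove it, and the solution recorded at that cut costs at most $(1+\epsilon)\mathrm{OPT}$. We output the best recorded solution. This completes the proof of Theorem 1.

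## 4 Lower bounds on the number of oracle calls

Throughout this section the parameters are as in Theorem 2. We construct finite families of instances with a common $W$ and with $U=I$. The oracle breaks ties by a fixed order on all the constraints that occur in the family.

By averaging over the random choices, it suffices to consider a deterministic algorithm that makes exactly $q$ calls and succeeds on three quarters of the family. Its output is determined by the *transcript*, the sequence of oracle answers. So its number of successes is at most the number of transcripts times the largest number of instances for which a single matrix is a correct output.

### 4.1 The dependence on $C$ and $\omega$

**Lemma 5.** *We have $q=\Omega(m\min\{m,\omega^{-2}\})$ and $q=\Omega(m\min\{m,C/\omega\})$, even on instances with margin $1/4$.*

*Proof.* For the first bound let $(c,\beta)=(1,1/2)$, and for the second let $(c,\beta)=(C,\omega/C)$. In both cases $\beta\le1/2$ and $(c-1)\beta\le\omega$. Put

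$$\theta=6\omega/c,\qquad D=\min\big\{\lfloor m/2\rfloor,\ \lfloor\beta/(98\theta^2)\rfloor\big\}.$$

The number $\beta/(98\theta^2)$ equals $1/(7056\omega^2)$ in the first case and $C/(3528\omega)$ in the second. So $D\ge1$, and it suffices to prove $q=\Omega(mD)$.

**The instances.** Form $g=\lfloor m/(2D)\rfloor$ disjoint groups of coordinates, each with $D$ *left* and $D$ *right* coordinates. The matrix $W$ is diagonal, with entry $c$ at the right coordinates and $1$ elsewhere. An *edge* is a pair $(k,l)$ consisting of a left and a right coordinate of the same group. There are $d=gD^2=\Omega(mD)$ edges. For $\sigma\in\{\pm1\}^d$, each edge has the constraints

$$X_{kk}+X_{ll}\ge1,\qquad X_{kk}+X_{ll}+2\sigma_{kl}X_{kl}\ge1+2\theta.\tag{6}$$

Both coefficient matrices are positive semidefinite, and $r=2/(1+2\theta)\ge5/4$.

The family consists of those $\sigma$ for which the $D\times D$ sign matrix $\Sigma$ of every group has $\|\Sigma\|\le7\sqrt D$. It has at least $2^{0.99d}$ members. Indeed, for $D\le49$ the condition always holds. For $D\ge50$, take a $1/4$-net of the unit sphere with at most $9^D$ points. Then $\|\Sigma\|\le2\max x^\top\Sigma y$ over pairs of net points [18, Section 4.4]. By Hoeffding's inequality, a random $\Sigma$ fails the condition with probability at most $81^De^{-49D/8}\le1/2$. So there are at least $2^{d-g}$ members, and $g\le d/100$.

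For a member of the family, put the block

$$\begin{pmatrix}(1-\beta)I&\theta\Sigma\\ \theta\Sigma^\top&\beta I\end{pmatrix}$$

on each group, and zeros elsewhere. This matrix satisfies (6). It lies between $0$ and $I$ because $\theta^2\|\Sigma\|^2\le\beta/2\le\beta(1-\beta)$. Hence $\mathrm{OPT}\le gD(1+\omega)$.

**A correct output determines most signs.** Let $X$ be a correct output, and put $e_{kl}=X_{kk}+X_{ll}-1\ge0$. The upper bound gives $X_{kk}\le1$, so $X_{ll}\ge e_{kl}$ and

$$X_{kk}+cX_{ll}\ge1+c\,e_{kl}.$$

The average of the left side over all edges is at most $W\bullet X/(gD)\le\exp(\omega)(1+\omega)\le1+3\omega$. So the average of $e_{kl}$ is at most $\theta/2$, and at most $d/4$ edges have $e_{kl}\ge2\theta$. On every other edge, (6) forces $\sigma_{kl}X_{kl}>0$. Thus $X$ is correct for at most $2^{d/4}$ instances.

**Counting the transcripts.** For a given query, list all $3d$ possible constraints in the order in which the oracle prefers them. The answer is the first one that belongs to the instance. We find it by scanning the list and *exposing* each sign the first time it is needed. Exposed signs remain exposed in later calls.

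Let $\ell_i$ be the number of signs exposed in call $i$ that disagree with the constraint being examined. The earlier history and $\ell_i$ determine this scan: the first $\ell_i$ newly exposed signs disagree, and the next one, if the scan reaches it, agrees. So $(\ell_1,\dots,\ell_q)$ determines the transcript. Since $\sum_i\ell_i\le d$, there are at most $\binom{d+q}{q}$ transcripts.

If $q\le d/20$, this number is at most $(21e)^{d/20}\le2^{0.3d}$. The algorithm then succeeds on at most a fraction $2^{(0.3+0.25-0.99)d}<3/4$ of the family. Hence $q>d/20$. ∎

### 4.2 The dependence on the margin

In the next family, a hidden direction in the plane is confined to a nested sequence of shrinking intervals. To learn it quickly, an algorithm would have to make a query at the scale of the innermost interval. We arrange that this scale is hidden as well.

**Lemma 6.** *We have $q=\Omega(m\log\log\Lambda/\log m)$, even on instances with $W=U=I$.*

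*Proof.* Let $K=3240$. We may assume that $\Lambda\ge K^{6\cdot81}$, since otherwise the first bound of Lemma 5 suffices. Let $h\ge1$ be the largest integer for which $\eta:=K^{-6\cdot81^h}\ge1/\Lambda$. Then $h=\Omega(\log\log\Lambda)$.

**The instances.** Take the complete $81$-ary tree of height $h$. Number its nodes $1,2,\dots$ in preorder, and give the node $u$ with number $k$ the radius $\rho_u=K^{-k}$. There are at most $2\cdot81^h$ nodes, so $\eta\le\rho_u^3$ for all $u$.

Give the root the center $0$, and give the $i$th child $v$ of $u$ the center $t_v=t_u+i\rho_u/162$, for $i\in[81]$. Summing a geometric series gives

$$0\le t_w-t_u\le\rho_u\qquad\text{for every }w\text{ in the subtree of }u.\tag{7}$$

Put $a_u=(1,t_u)^\top$, so that $1\le\|a_u\|^2\le2$.

Set aside one diagonal entry $x$ of $X$, and form $g=\lfloor(m-1)/2\rfloor$ disjoint pairs of other coordinates, called *blocks*. An instance selects one leaf for each block. Let $X'$ denote the $2\times2$ principal submatrix of a block. For each node $u$ on the path from the root to the selected leaf, the instance has the constraint

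$$(1+\eta)x-\phi(u)\ge1,\qquad\text{where }\ \phi(u)=\rho_u\big(a_u^\top(xI-X')a_u-\rho_u^2x\big).\tag{8}$$

It also has the constraint $(1+\eta)x\ge1$, which wins all ties. In (8), the coefficient of $x$ is positive and that of $X'$ is $\rho_ua_ua_u^\top$. So these are covering constraints, and $r=1+\eta$.

Setting $x=1$, and $X'=a_za_z^\top/\|a_z\|^2$ in a block with leaf $z$, gives $a_u^\top(I-X')a_u=(t_u-t_z)^2/\|a_z\|^2\le\rho_u^2$ along the path. Hence $\mathrm{OPT}\le g+1$.

*Claim.* No matrix is a correct output for more than $3^{gh}$ of the $81^{gh}$ instances.

*Proof.* Let $X$ be correct. Consider a block with leaf $z$, and put $Y=I-X'\succeq0$. Constraint (8) remains true when $x$ is raised to $1$. Since $\eta\le\rho_z^3$, this gives

$$a_z^\top Ya_z\le2\rho_z^2.\tag{9}$$

In particular $\operatorname{tr}X'\ge0.99$ in every block. Also $x\ge0.99$, while $\operatorname{tr}X\le1.01(g+1)$. So at most $g/4$ blocks have $\operatorname{tr}X'>3/2$.

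In every other block, $Y\succeq yy^\top/4$ for some unit vector $y$, and (9) gives $|y^\top a_z|\le\sqrt8\,\rho_z$. Suppose that two distinct leaves $z,z'$ satisfy this inequality, and let $u$ be their lowest common ancestor. Expanding the determinant in an orthonormal basis containing $y$, we get

$$|t_z-t_{z'}|=|\det(a_z,a_{z'})|\le4(\rho_z+\rho_{z'})\le8\rho_u/K.$$

But (7) gives $|t_z-t_{z'}|\ge\rho_u/162-\rho_u/K=19\rho_u/K$. So $X$ determines the leaf in all but $g/4$ blocks, and it is correct for at most $81^{gh/4}$ instances. The claim follows.

Now fix a query $X\succeq0$ and a block. Call a node $w$ a *candidate* if $\phi(w)>0$ and $\phi(w)\ge\phi(v)$ for every ancestor $v$ of $w$. The oracle can return the constraint of $w$ only if $w$ is a candidate. Call a node *live* if one of its proper descendants is a candidate. These notions do not depend on the selected leaves.

*Claim.* Every node $u$ has at most three live children.

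*Proof.* Let $f(t)=(1,t)(xI-X')(1,t)^\top$, a polynomial of degree at most two. If $f$ is identically zero, there are no candidates. Otherwise $f$ has at most two complex roots.

The centers of the children of $u$ are spaced $\delta=\rho_u/162$ apart. Call a child $v$ *ordinary* if $t_v$ is at distance at least $\delta/2$ from every root of $f$. All but at most two children are ordinary. For an ordinary $v$, factoring $f$ gives

$$|f(t)|\le\big(1+2|t-t_v|/\delta\big)^2\,|f(t_v)|\qquad\text{for all real }t.\tag{10}$$

Let $v$ be ordinary and live, with a candidate $w$ below it. By (7), $|t_w-t_v|\le\rho_v\le\delta/20$. So $f(t_w)$ and $f(t_v)$ have the same sign. From $\phi(w)>0$ and (10),

$$0\le\rho_w^2x<f(t_w)\le2f(t_v).\tag{11}$$

Moreover $\phi(v)\le\phi(w)\le2\rho_wf(t_v)\le\rho_vf(t_v)/2$, which rearranges to

$$f(t_v)\le2\rho_v^2x.\tag{12}$$

Suppose that a later child $v'$ is also ordinary and live. It follows $w$ in preorder, so $\rho_{v'}\le\rho_w/K$. We have $|t_v-t_{v'}|\le80\delta$. Applying (11) to $v$, and then (10) and (12) to $v'$, gives

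$$\rho_w^2x<2f(t_v)\le2\cdot162^2f(t_{v'})\le324^2\rho_{v'}^2x\le\rho_w^2x/100,$$

which is impossible. So at most one ordinary child is live, and the claim follows.

**Counting the transcripts.** In each block, let the *current node* be the deepest node whose constraint has been returned so far, or the root if there is none. The constraints of the current nodes and their ancestors, together with $(1+\eta)x\ge1$, are known to be present. If the oracle returns one of these, it returns the one it prefers among them, which is determined by the query.

Otherwise it returns a candidate that lies $\ell\ge1$ levels below the current node of some block. All nodes strictly between the two are live. By the second claim, there are at most $81g\cdot3^{\ell-1}$ such answers.

Thus for each $\ell\ge0$, at most $81g\cdot3^\ell$ answers advance a current node by exactly $\ell$ levels. The advances sum to at most $d=gh$. So the number of transcripts is at most

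$$\binom{d+q}{q}(81g)^q\,3^d\le(162g)^q\,6^d.$$

By the first claim, the algorithm succeeds on at most a fraction $(162g)^q(18/81)^d\le(162g)^q4^{-d}$ of the family. For this to reach $3/4$ we need $(162g)^q\ge3^{d}$. Hence $q=\Omega(mh/\log m)$. ∎

Lemmas 5 and 6 together prove Theorem 2.

For $m=3$, the instances of Lemma 6 have only $n=h+2$ constraints, so they require $\Omega(n)$ calls. The proof also remains valid with $\eta=0$. Hence on instances with $r=1$, which Theorem 1 excludes, no bound in terms of $m$, $C$ and $\omega$ alone is possible.

## 5 Conclusion

An upper bound on the variable is almost free for covering LPs, but not for covering SDPs. For $m\ge3$ and small $\omega$, it adds $\min\{mC/\omega,m^2\}+m\log\log\Lambda$ to the oracle complexity, up to a logarithmic factor. A weighted barrier with eigenvalue truncation achieves this bound below the threshold $m^2$, and cutting planes achieve it above. A gap of $O(\log(mC/\omega))$ remains between Theorems 1 and 2. We have not analyzed the bit complexity of the algorithms, and the lower bounds do not apply to instances whose constraints are listed explicitly.
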